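\documentclass{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Average values of functionals on the uniform ball:\\ a universal law and concentration without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study the G\^ateaux--L\'evy average over the continuous functions that satisfy a pointwise constraint $x(t)\in K(t)$, where $K(t)$ is a convex body depending continuously on $t$. The basic example is the unit ball of the uniform norm. The domain is a closed manifold of dimension $d$ or an interval, and we discretize by its first $N$ Laplace eigenfunctions. We prove that the average values of bounded continuous local functionals exist and that deviations from them have probability exponentially small in $N$. The averages are given by a random field that depends only on $d$ and on the constraint at the point considered. The volumes of the discretized balls obey a corresponding Weyl law. For the constraint $|x(t)|\le1$, the limit density of $x(t)$ is comparable to $(1-s^2)^{d/2}$, so it differs from the uniform density given by partitions. For this constraint on a homogeneous manifold, we use the recently proved Kannan--Lov\'asz--Simonovits conjecture to obtain a Poincar\'e inequality with constant independent of $N$. In that case the variance of the area has exact order $1/N$.

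\section{Introduction}

A ball of $C[0,1]$ carries no Lebesgue measure. G\^ateaux and L\'evy \cite{Ga,Le} therefore defined the average of a functional as a limit of finite-dimensional averages. Liu \cite{Liu} starts from the simplest problem of this kind, a continuous function chosen at random between two barriers, and goes on to the balls of the $p$-norms. He replaces a function by its values on a partition, computes the averages $EY$ of integral functionals, and shows that their variances $DY$ vanish. He also finds that on the $p$-balls $EY$ changes with the partition, and he asks for an explanation of $DY=0$.

For the uniform norm, a partition turns the ball into a box. The coordinates are then independent, and $DY=0$ is the law of large numbers. This leaves open whether there is an average attached to the domain itself, and whether concentration survives without independence. We answer both questions by using the eigenfunctions of the domain in place of a partition, and imposing the constraint at every point.

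\textbf{Definition 1}. Let $\Omega$ be a closed connected smooth Riemannian manifold of dimension $d$, or the interval $[0,1]$ with Neumann boundary conditions. Let $\sigma$ be its normalized volume. For $\lambda\ge1$, let $H_\lambda$ be the span of the real eigenfunctions of $-\Delta$ with eigenvalue at most $\lambda^2$, and put $N=\dim H_\lambda$. Let $K(t)\subset\R^k$, $t\in\Omega$, be compact convex sets with nonempty interior, continuous in the Hausdorff metric. The \emph{spectral discretization} of
\[
M=\{x\in C(\Omega,\R^k): x(t)\in K(t)\text{ for all }t\}
\]
is $M_\lambda=M\cap H_\lambda^k$. Volumes refer to the scalar product $\langle x,y\rangle=N\int x\cdot y\dd\sigma$, whose norm is written $|x|_N$. A random point of $M_\lambda$ is uniformly distributed.

By Weyl's law, $N\sim c_d|\Omega|\lambda^d$, where $(2\pi)^dc_d$ is the volume of the unit ball of $\R^d$.

\textbf{Definition 2}. Fix linear isometries $\iota_t:\R^d\to T_t\Omega$, measurable in $t$. The \emph{blow-up} of $x$ at $t$ is $x^t(u)=x(\exp_t(\iota_tu/\lambda))$; on the interval we use the even periodic extension of $x$. A \emph{local functional} is
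\begin{equation}\label{Y}
Y(x)=\int_\Omega G(t,x^t)\dd\sigma(t),
\end{equation}
where $G$ is bounded and continuous on $\Omega\times C^\infty(\R^d,\R^k)$. Its \emph{average value} $EY$ and \emph{variance} $DY$ on $M$ are the limits, as $\lambda\to\infty$, of its expectation $\E Y$ and variance $\Var Y$ on $M_\lambda$.

\textbf{Remark 1}. These functionals include $\int g(t,x(t))\dd\sigma$ for continuous $g$, and similar integrals involving $\lambda^{-j}\nabla^jx$. The bodies $M_\lambda$ include the trigonometric polynomials bounded by $1$ and the polynomials bounded by $1$ on a sphere. Through $s=\cos\pi t$, they also include the algebraic polynomials bounded by $1$ on $[-1,1]$.

Our main result is that to each dimension $d$ and each convex body $K$ belong a number $v(K)$ and a random field $\xi_K:\R^d\to K$ such that, on every $\Omega$,
\begin{gather*}
\frac1N\log\vol M_\lambda\longrightarrow\int_\Omega v(K(t))\dd\sigma(t),\\
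EY=\int_\Omega\E\,G(t,\xi_{K(t)})\dd\sigma(t),\qquad DY=0.
\end{gather*}
The concentration is exponential in $N$, and it has a geometric reason. Two large subsets of a convex body of radius $O(\sqrt N)$ always contain large pieces that are nearly translates of each other. On the other hand, $M_\lambda$ overlaps very little with its own translates. Hence two large subsets of $M_\lambda$ must be close together.

For trigonometric polynomials, the volume problem goes back to Shannon's peak-limited channel \cite{Sh}. Estimates up to a factor $C^N$ are classical; see Kashin and Temlyakov \cite{KT}. Peleg and Shamai \cite{PS} estimate the exponent numerically, and related exponents for Gaussian processes are shown to exist in \cite{FFM}. Universal local limits are familiar for Gaussian combinations of eigenfunctions \cite{SW}, where the coefficients are independent. Concentration on uniformly convex balls is due to Gromov and Milman \cite{GM}, but the uniform norm is not uniformly convex. We know of no earlier proof of a limit law or of concentration for $M_\lambda$, even on the circle. Our division into blocks follows the usual construction of thermodynamic limits. Other borrowed ideas are credited where they are used.

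Section 2 treats the volumes. Section 3 proves concentration and the formula for the average values. Section 4 studies the limit density and the size of the variance, and Section 5 concludes.

\section{The volumes of the discretized balls}

After a dilation, we may assume that every $K(t)$ lies in the unit ball. Fix $r>0$ and a continuous function $p$ such that $K(t)$ contains the ball of radius $2r$ about $p(t)$. The norms $\|x\|_q$ refer to $\sigma$, and $B$ is the unit ball of $L^2(\sigma;\R^k)$. For a subspace $F$, we write $B_F$ and $B_F^\infty$ for its $L^2$ and uniform unit balls. Constants $c,C>0$ may depend on $\Omega$ and on the constraint. The \emph{spectrum} of a function on $\R^d$ is the support of its Fourier transform. Put
\[
\omega_t(s)=(1+\lambda\dist(t,s))^{-1}.
\]

\textbf{Lemma 1}. (i) For $x\in H_\lambda$ and all $j,q$,
\[
|\nabla^jx(t)|\le C_{j,q}\lambda^{j+d}\int\omega_t^q\,|x|\dd\sigma .
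\]

(ii) Suppose $\lambda\to\infty$, $x_\lambda\in H_\lambda$ and $|x_\lambda|\le C\omega_{t_\lambda}^{-C}$. Then a subsequence of the blow-ups of $x_\lambda$ at $t_\lambda$ converges in $C^\infty(\R^d)$. The limit has spectrum in the closed unit ball, and so is real analytic.

(iii) The uniform distance from a continuous function to $H_\lambda$ tends to $0$. Let $\chi:U\to\R^d$ be an interior chart with $\|\mathrm d\chi\|\le\ell$, let $\psi\in C_c^\infty(U)$, and let $\ell\ell'<1$. Then the uniform distance from $\psi\cdot g(\lambda\chi)$ to $H_\lambda$ tends to $0$, uniformly over all $g$ with $|g|\le1$ and spectrum in the ball of radius $\ell'$.

\textbf{Proof}. The interval reduces to even functions on a circle, so let $\Omega$ be closed. We use the semiclassical functional calculus \cite[Proposition 2.1]{BGT}. For $m\in C_c^\infty(\R)$, the kernel of $m(-\lambda^{-2}\Delta)$ is $O(\lambda^{-\infty})$, with all derivatives, away from the diagonal. In a chart it equals $\lambda^da_\lambda(t,\lambda(t-s))$ up to such an error. Here $a_\lambda(t,\cdot)$ and its $t$-derivatives converge in the Schwartz space, locally uniformly in $t$, and the limit of $a_\lambda(t,\cdot)$ has Fourier transform $m(|\cdot|_t^2)$.

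If $m=1$ on $[0,1]$, the operator fixes $H_\lambda$. This gives (i) and the compactness in (ii). By dominated convergence, a limit $g$ in (ii) satisfies $g=m(-\Delta)g$ on $\R^d$ for every such $m$, which locates its spectrum.

For (iii), take $m=1$ near $[0,(\ell\ell')^2]$ and $m=0$ on $[1,\infty)$. The operator has range in $H_\lambda$. By the form of its kernel, it reproduces the functions in question up to a uniform error tending to $0$. $\square$

In particular, for large $\lambda$ there are $p_\lambda\in H_\lambda^k$, tending uniformly to $p$, such that $M_\lambda$ contains the uniform ball of $H_\lambda^k$ of radius $r$ about $p_\lambda$.

We call $\Omega$ \emph{homogeneous} if its isometry group is transitive. Define $\delta_t\in H_\lambda$ by $\langle\delta_t,x\rangle=x(t)$. Since $\int|\delta_t|_N^2\dd\sigma=1$, we have $|\delta_t|_N=1$ for all $t$ when $\Omega$ is homogeneous.

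\textbf{Lemma 2}. Let $\Omega$ be homogeneous and $K$ constant. For $h\in H_\lambda^k$,
\begin{equation}\label{shift}
\Pp(x+h\in M_\lambda)\le \mathrm e^{-N\|h\|_1/2}.
\end{equation}
If $K=[-1,1]$, and $\nu$ is the outer unit normal of $M_\lambda$, then for every even Borel function $\phi\ge0$,
\begin{equation}\label{normal}
\frac1{\vol M_\lambda}\int_{\partial M_\lambda}\phi(\nu)\dd S=N\int\phi(\delta_t)\dd\sigma(t),
\qquad \Pp(x+h\notin M_\lambda)\le\frac N2\|h\|_1 .
\end{equation}

\textbf{Proof}. The function $f(s)=\vol(M_\lambda\cap(M_\lambda-sh))$ is log-concave by the Brunn--Minkowski inequality. Integrating over chords parallel to $h$ gives
\[
f(0)-f(1)\le-f'(0+)=I(h):=\frac12\int_{\partial M_\lambda}|\langle h,\nu\rangle|\dd S .
\]
A boundary point $x$ has $x(t)\in\partial K$ for some $t$. So at almost every boundary point $\nu=\delta_t\theta$, for such a $t$ and a unit vector $\theta\in\R^k$. Since $I(h)$ is invariant under isometries of $\Omega$, averaging over them gives
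\[
I(h)=\frac12\int_\Omega\int_{\partial M_\lambda}|\theta\cdot h(s)|\dd S\dd\sigma(s).
\]
For a unit vector $e\in\R^k$, the field $x\mapsto(e\cdot x)e$ on $H^k_\lambda$ has divergence $N$. Hence
\[
N\vol M_\lambda=\int_{\partial M_\lambda}(e\cdot x(t))(e\cdot\theta)\dd S\le\int_{\partial M_\lambda}|e\cdot\theta|\dd S .
\]
Thus $I(h)\ge\frac N2\|h\|_1\vol M_\lambda$, and log-concavity gives (\ref{shift}).

For $K=[-1,1]$ the last display is an equality, so $\partial M_\lambda$ has area $N\vol M_\lambda$. Averaging over isometries gives the identity in (\ref{normal}). The inequality then follows from $f(0)-f(1)\le I(h)$. $\square$

We shall compare $M_\lambda$ with products of fixed bodies. For an integer $L\ge1$, apply Definition 1 to the torus $\R^d/L\Z^d$, with $\lambda=1$ and constant $K$. Call the resulting space $P_L$, its dimension $n_L\sim c_dL^d$, and the body $T_L(K)$. Put
\[
v_L(K)=n_L^{-1}\log\vol T_L(K),
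\]
and let $\xi_{L,K}$ be a random point of $T_L(K)$, viewed as a stationary field on $\R^d$. Nearby convex bodies lie in slight dilates of each other. So for fixed $L$, both $v_L(K)$ and the law of $\xi_{L,K}$ are continuous in $K$.

Given $0<\epsilon<1/10$, choose finitely many disjoint interior charts $\chi_i:U_i\to\R^d$ which preserve volume and whose differentials have singular values in $[1-\epsilon/4,1+\epsilon/4]$. Choose them so that there are open sets $U_i'\Subset U_i$ of total measure $\sigma(\bigcup U_i')>1-\epsilon$. Such charts exist near every interior point: take normal coordinates and replace one coordinate by a primitive of the volume density.

Let $\alpha=1\pm\epsilon$. The \emph{blocks} $Q_j$ are the preimages under $\alpha\lambda\chi_i$ of the cubes $u_j+[0,L)^d$, $u_j\in L\Z^d$, that lie in $\alpha\lambda\chi_i(U_i')$. Pick $t_j\in Q_j$. Let $F^\pm$ be the space of functions $y$ that vanish off the blocks and satisfy
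\[
y(t)=y_j(\alpha\lambda\chi_i(t))\ \text{ on }Q_j,\qquad y_j\in P_L^k .
\]
Let $M^\pm\subset F^\pm$ be the product body given by $y_j\in T_L(K(t_j))$ for all $j$.

In Sections 2 and 3, $o(1)$ refers to the iterated limit in which first $\lambda\to\infty$, then $L\to\infty$, and then $\epsilon\to0$. The blocks have equal measure, their total measure is $1-o(1)$, and Weyl's law gives
\begin{equation}\label{dim}
N\sigma(Q_j)=(1+o(1))n_L,\qquad \dim F^\pm=(1+o(1))kN .
\end{equation}

\textbf{Lemma 3}. Let $(F,M')$ be $(H^k_\lambda,M_\lambda)$ or $(F^\pm,M^\pm)$ with $\lambda$ large, or else $(P_L^k,T_L(K(t)))$ with $n_L$ in place of $N$. For every $\kappa\in(0,1)$ there is $\gamma\in(0,\kappa)$, independent of $\epsilon,L,\lambda$, such that $\gamma B_F$ is covered by at most $\mathrm e^{\kappa N}$ translates of $\kappa B^\infty_F$ with centres in $\gamma B_F$. For compact $S\subset M'$,
\begin{equation}\label{thick}
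\vol(S+\gamma B_F)\le \mathrm e^{C\kappa N}\vol\big(M'\cap(S+C\kappa B_F)\big).
\end{equation}

\textbf{Proof}. There are at most $CN$ points $s_i$ such that, for $x\in F$,
\[
\|x\|_\infty\le2\max_i|x(s_i)|,\qquad\sum_i|x(s_i)|^2\le CN\|x\|_2^2 .
\]
For $H_\lambda^k$, take a maximal $c/\lambda$-separated set and use Lemma 1(i). The same argument works for $P_L^k$, uniformly in $L$, because convolution with a fixed Schwartz function reproduces $P_L$. For $F^\pm$, apply it in each block.

For $x\in\gamma B_F$, round each coordinate of each $x(s_i)$ towards zero to a multiple of $\kappa/(4\sqrt k)$. Two functions with the same rounding differ by at most $\kappa$ in the uniform norm. The resulting integers $z_l$ satisfy $\sum|z_l|\le\sum z_l^2\le C(\gamma/\kappa)^2N$. So for any $b>0$, the number of roundings is at most
\[
\mathrm e^{Cb(\gamma/\kappa)^2N}\Big(\sum_{j\in\Z}\mathrm e^{-b|j|}\Big)^{CN}.
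\]
Choosing $b$ large and then $\gamma$ small proves the first claim.

The body $M'$ contains a translate of $rB_F^\infty$. The homothety about its centre with ratio $r/(r+\kappa)$ maps $S+\kappa B_F^\infty$ into $M'\cap(S+C\kappa B_F)$. This gives (\ref{thick}). $\square$

The covering shows that $\vol T_L(K(t))\ge c^{n_L}$, and inclusion in the $L^2$ ball gives $\vol T_L(K(t))\le C^{n_L}$. Thus $|v_L(K(t))|\le C$, and by (\ref{dim}),
\begin{equation}\label{block}
\frac1N\log\vol M^\pm=\int v_L(K(t))\dd\sigma(t)+o(1).
\end{equation}

\textbf{Lemma 4}. Let $F,F'\subset L^2$ have dimensions $(1+o(1))kN$. Let $S\subset F$ and $S'\subset F'$ be compact, with $S\subset S'+o(1)B$. Then for every fixed $\gamma>0$,
\[
\vol_FS\le\mathrm e^{o(N)}\vol_{F'}(S'+\gamma B_{F'}).
\]

\textbf{Proof}. By Rogers' theorem \cite{Ro}, $\R^n$ has a covering by equal balls with density $O(n\log n)$. Averaging over its translates, we can cover $S'$ by at most $\mathrm e^{o(N)}\vol(S'+\gamma B_{F'})/\vol(\gamma B_{F'})$ balls of $L^2$ radius $\gamma$. The concentric balls of radius $\gamma+o(1)$ cover $S$. Each of them meets $F$ in a set of volume at most $\vol((\gamma+o(1))B_F)=\mathrm e^{o(N)}\vol(\gamma B_{F'})$. $\square$

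\textbf{Lemma 5}. $M^-\subset M_\lambda+o(1)B$ and $M_\lambda\subset M^++o(1)B$.

\textbf{Proof}. Let $\varphi$ be the convolution of the indicator of $[0,L)^d$ with a fixed nonnegative Schwartz function of integral $1$ and spectrum in the ball of radius $\epsilon/4$. The translates of $\varphi$ by $L\Z^d$ form a partition of unity. The mean of $1-\varphi$ over $[0,L)^d$ tends to $0$ as $L\to\infty$.

Let $y\in M^-$. Take $\psi_i\in C_c^\infty(U_i)$ with $0\le\psi_i\le1$ and $\psi_i=1$ on $U_i'$, and put
\[
\tilde x=p+\sum_i\psi_i\,g_i(\alpha\lambda\chi_i),\qquad
g_i(u)=\sum_{Q_j\subset U_i}\varphi(u-u_j)\big(y_j(u)-p(t_j)\big).
\]
Then $\|\tilde x-y\|_2=o(1)$. The point $\tilde x(t)$ is a convex combination of $p(t)$ and points of the sets $K(t_j)-p(t_j)+p(t)$. As $\lambda\to\infty$, the total weight of the $t_j$ at any fixed positive distance or more from $t$ tends to $0$. Hence $\dist(\tilde x(t),K(t))\to0$ uniformly.

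Also $|g_i|\le2$, the spectrum of $g_i$ lies in the ball of radius $1+\epsilon/4$, and $(1-\epsilon)(1+\epsilon/4)^2<1$. By Lemma 1(iii), $\tilde x$ is uniformly close to an element of $H_\lambda^k$. A slight contraction towards $p_\lambda$ moves this element into $M_\lambda$. All estimates are uniform in $y$.

For the second inclusion, fix $\epsilon$ and $L$. Take any sequence of $\lambda\to\infty$, of $x\in M_\lambda$ and of blocks $Q_j$. Along a subsequence, the chart is fixed and $t_j\to t$. By Lemma 1(ii), we may also assume that
\[
x\big(\chi_i^{-1}((u_j+u)/(\alpha\lambda))\big)\longrightarrow g(u)
\]
locally uniformly. The limit takes values in $K(t)$. Its spectrum lies in the ball of radius $((1+\epsilon)(1-\epsilon/4))^{-1}\le1-\epsilon/4$. Therefore the $L\Z^d$-periodization of $\varphi g$ belongs to $T_L(K(t))$, and on $[0,L)^d$ it differs from $g$ by at most $2(1-\varphi)$. Moreover $T_L(K(t_j))\to T_L(K(t))$.

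Since the sequence was arbitrary, the mean square distance on $Q_j$ from $x$ to $T_L(K(t_j))$ is $o(1)$, uniformly in $x$ and $j$. Summing over the blocks finishes the proof. $\square$

\textbf{Theorem 1}. For every $d$ and every convex body $K\subset\R^k$, the finite limit $v(K)=\lim_Lv_L(K)$ exists. In the setting of Definition 1,
\[
\lim_{\lambda\to\infty}\frac1N\log\vol M_\lambda=\int_\Omega v(K(t))\dd\sigma(t).
\]
For barriers $a(t)\le x(t)\le b(t)$, the limit is $v([0,1])+\int\log(b-a)\dd\sigma$.

\textbf{Proof}. Combine Lemmas 4 and 5 with (\ref{thick}) for $S=M'$. For every $\kappa$ we get
\[
\vol M^-\le\mathrm e^{(C\kappa+o(1))N}\vol M_\lambda,\qquad
\vol M_\lambda\le\mathrm e^{(C\kappa+o(1))N}\vol M^+ .
\]
By (\ref{block}), it follows that
\begin{equation}\label{same}
\vol M^\pm=\mathrm e^{o(N)}\vol M_\lambda,\qquad
\frac1N\log\vol M_\lambda-\int v_L(K(t))\dd\sigma=o(1).
\end{equation}
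In the last difference, one term depends only on $\lambda$ and the other only on $L$. So both converge, to the same limit. Constant $K$ gives the existence of $v(K)$, and dominated convergence gives the formula. The last assertion follows by translation and scaling. $\square$

\section{The concentration and the average values of local functionals}

The next lemma holds for arbitrary convex bodies. Its proof observes a random point through strong Gaussian noise. This device is Eldan's stochastic localization \cite{El}, in the information-theoretic form of \cite{EM}.

\textbf{Lemma 6}. For every $\eta>0$ there is $\delta>0$ with the following property. Let $M'$ be a convex body in a Euclidean space, contained in the ball $|x|\le\sqrt N$. Let $S,S'\subset M'$ be compact sets, each of volume at least $\mathrm e^{-\delta N}\vol M'$. Then for some vector $h$,
\[
\vol\{x\in S:\dist(x-h,S')\le\eta\sqrt N\}\ge\tfrac15\mathrm e^{-\eta N}\vol S .
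\]

\textbf{Proof}. Write $\mathcal H$ for relative entropy and $W_2$ for the quadratic transport distance. Let $(X,X')$ be an optimal coupling of the uniform laws on $S$ and $S'$, and put $W^2=\E|X-X'|^2\le4N$. Let $\Gamma,\tilde\Gamma$ be standard Gaussian vectors, independent of each other and of $(X,X')$. For $s>0$ set
\[
Z=sX+\sqrt s\,\Gamma,\qquad Z'=sX'+\sqrt s\,\Gamma,\qquad\tilde Z=sX+\sqrt s\,\tilde\Gamma .
\]

Let $\mu_z$ be the law on $M'$ with density proportional to $\exp(\langle z,x\rangle-s|x|^2/2)$, and let $a(z)$ be its barycentre. This law is $s$-uniformly log-concave. It therefore satisfies Talagrand's inequality $W_2^2(\cdot,\mu_z)\le\frac2s\mathcal H(\cdot\,|\mu_z)$; see \cite{BL}. We also have
\[
\mathcal H(\mu_z|\mu_{z'})+\mathcal H(\mu_{z'}|\mu_z)=\langle z-z',a(z)-a(z')\rangle .
\]
Put $A=a(Z)-a(Z')$. Adding Talagrand's inequality in the two directions gives
\begin{equation}\label{mono}
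|A|^2\le W_2^2(\mu_Z,\mu_{Z'})\le\langle X-X',A\rangle .
\end{equation}

Let $\pi_Z$ be the conditional law of $X$ given $Z$. If $X$ were uniform on $M'$, this law would be $\mu_Z$. So the chain rule for relative entropy gives $\E\mathcal H(\pi_Z|\mu_Z)\le\delta N$, and hence
\begin{equation}\label{post}
\E W_2^2(\pi_Z,\mu_Z)\le\beta^2N,\qquad\beta^2=2\delta/s .
\end{equation}
The same holds for $X'$ and $Z'$. Put $q=\E\langle X-X',A\rangle$. By (\ref{mono}), (\ref{post}), the convexity of $W_2^2$ and the triangle inequality, $W\le\sqrt q+2\beta\sqrt N$. Using (\ref{mono}) again,
\[
\E|X-X'-A|^2\le W^2-q\le8\beta N .
\]
By (\ref{post}), $A$ is within $2\beta\sqrt N$ of $\E[X|Z]-\E[X'|Z']$ in the mean square norm.

Next we replace $Z$ by $\tilde Z$, so that the two noises become independent. Put $f(s)=\E|\E[X|Z]|^2\in[0,N]$. The sum $Z+\tilde Z$ is a sufficient statistic for $X$ in the observation $(Z,\tilde Z)$, and it is an observation of the same type with parameter $2s$. So each of $\E[X|Z]$ and $\E[X|\tilde Z]$ has squared distance $f(2s)-f(s)$ from $\E[X|Z,\tilde Z]$. Among the numbers $s=2^{-j}\eta$, $1\le j\le J$, choose one with $f(2s)-f(s)\le N/J$. Then $\hat h=\E[X|\tilde Z]-\E[X'|Z']$ satisfies
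\[
\big(\E|X-X'-\hat h|^2\big)^{1/2}\le\big(\sqrt{8\beta}+2\beta+2J^{-1/2}\big)\sqrt N\le\tfrac12\eta\sqrt N,
\]
provided $J$ is large and then $\delta$ is small, both in terms of $\eta$ only. Thus the event $\dist(X-\hat h,S')\le\eta\sqrt N$ has probability at least $1/2$.

The noises in $\tilde Z$ and $Z'$ are independent. The mutual information of $X$ and $\hat h$ is therefore at most $\frac s2(\E|X|^2+\E|X'|^2)\le\eta N/2$. Let $P$ be the supremum, over fixed $h$, of $\Pp(\dist(X-h,S')\le\eta\sqrt N)$. Under the product of the laws of $X$ and $\hat h$, the event above has probability at most $P$. The data processing inequality gives $\eta N/2\ge\frac12\log(1/P)-\log2$. Hence $P\ge\frac14\mathrm e^{-\eta N}$. $\square$

\textbf{Theorem 2}. In the setting of Definition 1, for every $\tau>0$ there is $\delta>0$ such that the following holds for all large $\lambda$. Any two compact subsets of $M_\lambda$, each of probability at least $\mathrm e^{-\delta N}$, are at $L^2(\sigma)$ distance at most $\tau$.

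\textbf{Proof}. Let $\kappa$ be small, take $\gamma$ from Lemma 3, put $\eta=\gamma/4$, and take $\delta\le\eta$ from Lemma 6. Suppose that two such sets $S,S'$ are at distance greater than $\tau$. Lemma 6, applied with the norm $|\cdot|_N$, gives $h$ such that
\begin{equation}\label{S0}
S_0=S\cap(S'+h+\eta B)\quad\text{satisfies}\quad\vol S_0\ge\mathrm e^{-\kappa N}\vol M_\lambda .
\end{equation}

Choose $x_0\in S$ and $x_0'\in S'$ with $\|x_0-x_0'-h\|_2\le\eta$. Let $h^+$ be the difference of their approximations in $M^+$ from Lemma 5. Then $\|h^+\|_\infty\le2$ and $\|h^+\|_2\ge\tau-o(1)$, so $\|h^+\|_1\ge\tau^2/3$. Lemma 5 also gives
\[
S_0\subset\big(M^+\cap(M^++h^++3\eta B_{F^+})\big)+o(1)B .
\]
By Lemma 4 with radius $\eta$,
\[
\vol S_0\le\mathrm e^{o(N)}\vol\big((M^++\gamma B_{F^+})\cap(M^++h^++\gamma B_{F^+})\big).
\]

The set $M^++\kappa B^\infty_{F^+}$ lies in a homothetic copy $\hat M$ of $M^+$ with ratio $1+\kappa/r$. By Lemma 3, the last intersection is covered by at most $\mathrm e^{2\kappa N}$ translates of sets $\hat M\cap(\hat M+h^++z)$ with $z\in2\gamma B_{F^+}$. Here $\|h^++z\|_1\ge\tau^2/3-2\kappa$.

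The body $\hat M$ is a product over the blocks, and each block is a torus. So we can apply (\ref{shift}) in each block. By (\ref{dim}), for small $\kappa$ each of these sets has volume at most $\mathrm e^{-\tau^2N/10}\vol\hat M$. With (\ref{same}) this gives
\[
\vol S_0\le\exp\big((C\kappa-\tau^2/10+o(1))N\big)\vol M_\lambda,
\]
where $o(1)$ does not depend on $S,S'$. For small $\kappa$ this contradicts (\ref{S0}). $\square$

\textbf{Theorem 3}. (i) For every $d$ and every convex body $K\subset\R^k$, the fields $\xi_{L,K}$ converge in law in $C^\infty(\R^d,\R^k)$ to a field $\xi_K$. It takes values in $K$ and has spectrum in the unit ball, and its law is invariant under Euclidean motions.

(ii) In the setting of Definition 1, every local functional (\ref{Y}) has the average value
\begin{equation}\label{main}
EY=\int_\Omega\E\,G(t,\xi_{K(t)})\dd\sigma(t).
\end{equation}
For every $\tau>0$ there is $\delta>0$ such that, for all large $\lambda$,
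\begin{equation}\label{exp}
\Pp(|Y-EY|>\tau)\le\mathrm e^{-\delta N}.
\end{equation}

(iii) $DY=0$, and $Eh(Y_1,\dots,Y_m)=h(EY_1,\dots,EY_m)$ for all local functionals $Y_i$ and every continuous $h$.

\textbf{Proof}. For $t\in U_i$, let $O(t)$ be the orthogonal polar factor of $\mathrm d\chi_i(t)\,\iota_t$. Define on $M^-$
\[
Y^-(y)=\sum_j\int_{Q_j}G\big(t,\,y_j(\alpha\lambda\chi_i(t)+O(t)\,\cdot\,)\big)\dd\sigma(t).
\]
The summands are independent, and each is $O(\sigma(Q_j))$. By stationarity, the mean of $Y^-$ is $m_{\epsilon,L}+o(1)$, where
\[
m_{\epsilon,L}=\int_{\bigcup U_i}\E\,G(t,\xi_{L,K(t)}\circ O(t))\dd\sigma(t).
\]
By Chebyshev's inequality, $S^-=\{|Y^--m_{\epsilon,L}|\le\tau\}$ eventually has at least half the volume of $M^-$.

We claim that there is $\tau'>0$ such that eventually, for $x,x'\in M_\lambda$ and $y\in M^-$,
\begin{equation}\label{cont}
\begin{aligned}
\|x-x'\|_2\le\tau'&\ \Longrightarrow\ |Y(x)-Y(x')|<\tau,\\
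\|x-y\|_2\le\tau'&\ \Longrightarrow\ |Y(x)-Y^-(y)|<\tau .
\end{aligned}
\end{equation}
By Lemma 1(i) and its version for $P_L$, all the arguments of $G(t,\cdot)$ lie in one compact subset of $C^\infty$. So there are $R$ and $\eta$ such that $G$ changes by less than $\tau/2$ when its argument changes by less than $\eta$ on $|u|\le R$. If two functions with uniformly bounded gradients differ by $\eta/2$ somewhere on this ball, their mean square difference on $|u|\le R+1$ is bounded below. By Fubini's theorem and Markov's inequality, the blow-ups of $x$ and $x'$ differ that much only on a set of $t$ of measure $O(\tau'^2)$. This proves the first implication.

For the second, discard the $t$ whose $(R+1)/\lambda$-neighbourhood is not inside one block. They have measure $o(1)$. For the remaining $t$,
\[
y^t(u)=y_j(\alpha\lambda\chi_i(t)+O(t)u)+o(1)\quad\text{on }|u|\le R+1,
\]
and the same argument applies.

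Now let $S_1=M_\lambda\cap(S^-+\kappa B)$. By Lemma 5, $S^-\subset S_1+o(1)B$. By Lemma 4, (\ref{thick}) and (\ref{same}), the set $S'=M_\lambda\cap(S_1+C\kappa B)$ has probability at least $\mathrm e^{-C'\kappa N}$. Take $\delta$ from Theorem 2 for the distance $\tau'$. Choose $\kappa$ with $C'\kappa\le\delta$ and $(C+1)\kappa\le\tau'$. By (\ref{cont}), $|Y-m_{\epsilon,L}|<2\tau$ on $S'$, and the set $\{|Y-m_{\epsilon,L}|\ge3\tau\}$ is at distance greater than $\tau'$ from $S'$. Theorem 2 gives
\begin{equation}\label{near}
\Pp(|Y-m_{\epsilon,L}|\ge3\tau)\le\mathrm e^{-\delta N}
\end{equation}
for small $\epsilon$, then large $L$, then large $\lambda$. Since $\tau$ is arbitrary, $\E Y=m_{\epsilon,L}+o(1)$.

Apply this first to a flat torus, with $K$, $\iota_t$ and $G$ independent of $t$. Use Euclidean charts for which $O(t)$ is one prescribed matrix $O$. Then
\[
\E Y-\E\,G(\xi_{L,K}\circ O)=o(1).
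\]
As in Theorem 1, both terms converge to the same limit, and this limit cannot depend on $O$. The laws of $\xi_{L,K}$ are stationary and live on one compact set, so (i) follows.

In the general case, (i) and dominated convergence show that $m_{\epsilon,L}$ tends to the right side of (\ref{main}). So (\ref{near}) proves (ii). Part (iii) follows because local functionals are bounded. $\square$

\textbf{Remark 2}. Let $\nu_t$ be the law of $\xi_{K(t)}(0)$. For continuous $g$, part (iii) and the Stone--Weierstrass theorem show that the multiple integral of $g(t_1,\dots,t_m,x(t_1),\dots,x(t_m))$ has variance zero and average value
\[
\int g(t_1,\dots,t_m,s_1,\dots,s_m)\prod_{i=1}^m\nu_{t_i}(\mathrm ds_i)\,\sigma(\mathrm dt_i).
\]
Thus the product form of the formulas in \cite{Le,Liu} persists, with a different one-point law.

\textbf{Remark 3}. Take any laws on $M_\lambda$ whose differential entropy is $\log\vol M_\lambda-o(N)$. By (\ref{exp}) and the data processing inequality, they give the event $|Y-EY|>\tau$ probability at most $(o(N)+\log2)/(\delta N)$, which tends to $0$. So all asymptotic maximizers of entropy under the constraint have the same local statistics.

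\section{Further results and discussions}

In this section $k=1$ and $K=[-1,1]$, and we write $\xi=\xi_K$ and $\xi_L=\xi_{L,K}$.

\subsection{The probability density of the values}

\textbf{Theorem 4}. The variable $\xi(0)$ has an even log-concave density $\rho_d$. With constants depending only on $d$,
\[
c(1-s^2)^{d/2}\le\rho_d(s)\le C(1-s^2)^{d/2},\qquad|s|<1 .
\]

\textbf{Proof}. By Bernstein's inequality, the second directional derivatives of $\xi_L$ and $\xi$ are bounded by $1$. Taylor's formula and the bound $|\xi|\le1$ then give
\begin{equation}\label{jet}
|\nabla\xi|^2\le2(1-|\xi|),
\end{equation}
and likewise for $\xi_L$.

The law of $(\xi(0),\nabla\xi(0))$ is symmetric and log-concave, as a weak limit of such laws. We show that it is not carried by a hyperplane. Given a hyperplane, choose a Schwartz function $b$ with spectrum in the unit ball such that $(b(0),\nabla b(0))$ is transverse to it. Its periodizations $b_L\in P_L$ tend to $b$ and satisfy $n_L\|b_L\|_1\le C$. By (\ref{normal}), the laws of $\xi_L$ and $\xi_L+\eta b_L$ are within $C\eta$ in total variation. The same then holds for $\xi$ and $\xi+\eta b$. If the hyperplane carried the law, this distance would be $1$ for every $\eta>0$.

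Hence $(\xi(0),\nabla\xi(0))$ has a log-concave density, which is necessarily bounded. Integrating out the gradient over the region (\ref{jet}) gives the upper bound.

For the lower bound, let $Q$ be the unit cube and $0<\eta\le1/3$. The $L^d$ convex sets
\[
\{x\in T_L(K):x\le1-\eta\text{ on }Q+z\},\qquad z\in\Z^d/L\Z^d,
\]
have equal volumes. Their Minkowski average lies in $\{-1\le x\le1-\eta L^{-d}\}$, which has probability $(1-\eta L^{-d}/2)^{n_L}$. By the Brunn--Minkowski inequality,
\[
\Pp(\max_Q\xi_L>1-\eta)\ge c\eta .
\]
On this event, (\ref{jet}) and Taylor's formula give $\xi_L\ge1-3\eta$ on a ball of radius $\sqrt\eta$ centred in $Q$. By stationarity, $\Pp(\xi_L(0)\ge1-3\eta)\ge c\eta^{1+d/2}$, and this passes to the limit. Since $\rho_d$ is nonincreasing on $[0,1]$, we get $\rho_d(1-3\eta)\ge c\eta^{d/2}$. $\square$

Thus the values of a typical bounded polynomial of one variable follow a law comparable to the semicircle law. In particular, the average of $\int x^2\dd\sigma$ is strictly smaller than the value $1/3$ given by partitions.

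\subsection{The rate at which the variance vanishes}

From now on $\Omega$ is homogeneous, for example a circle, a flat torus or a sphere. Gradients on $H_\lambda$ and Hilbert--Schmidt norms refer to $|\cdot|_N$. We use two known results about a random point of a convex body.

(a) The Kannan--Lov\'asz--Simonovits inequality: $\Var F\le C_0\Lambda\,\E|\nabla F|^2$, where $\Lambda$ is the largest eigenvalue of the covariance and $C_0$ is universal. It was proved in preprints of 2026; see Bizeul, Klartag and Lehec \cite{BKL}, the work of Song and Zhang discussed there, and \cite{BK}.

(b) If $f\in L^2$ has mean zero, the solution of the Neumann problem $-\Delta\Psi=f$ on the body lies in $W^{2,2}$ and satisfies $\E\|D^2\Psi\|_{HS}^2\le\E f^2$; see \cite[Sections 3.1 and 3.2]{Gr}. Its use for variance bounds follows Klartag \cite{Kl}.

A \emph{tangent field} is a $W^{1,2}$ map $w:M_\lambda\to H_\lambda$ with $\langle w,\nu\rangle=0$ almost everywhere on $\partial M_\lambda$. Call $t$ a \emph{contact point} of $x$ if $|x(t)|=1$. Tangency means that, for almost every $x\in\partial M_\lambda$, the function $w(x)$ vanishes at the contact points of $x$.

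\textbf{Lemma 7}. For every $\epsilon>0$ there is $C_\epsilon$ such that, for large $\lambda$, every tangent field satisfies
\[
\|\E w\|_2^2\le\frac{C_\epsilon}N\,\E\|Dw\|_{HS}^2+\epsilon\,\E\|w\|_2^2 .
\]

\textbf{Proof}. We cut $M_\lambda$ into slices of dimension $d+1$. On most slices the contact points fill a set of positive measure, and an analytic function is controlled by its values on such a set.

\emph{The slices.} Fix $o\in\Omega$ and $m\in C_c^\infty((-1,1))$ with $m\ge0$ and $m(0)=1$. Let $\Pi(t,s)$ be the kernel of $m(-\lambda^{-2}\Delta)$ with respect to Riemannian volume. Using normal coordinates for $s$, put
\[
b_0=\lambda^{-d}\Pi(\cdot,o),\qquad b_i=\lambda^{-d-1}\partial_{s_i}\Pi(\cdot,o)\quad(1\le i\le d).
\]
These functions lie in $H_\lambda$. By the proof of Lemma 1, $|b_i|\le C_q\omega_o^q$ for all $q$. Their blow-ups at $o$ converge to $b$ and $-\partial_ib$, where $b$ has Fourier transform $m(|\cdot|^2)$.

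Let $J(u)$ be the determinant formed from the values and gradients of these $d+1$ limits at $u$. We have $b(0)>0$, $\nabla b(0)=0$ and $D^2b(0)<0$, so $J(0)\ne0$. By analyticity, $J\neq0$ almost everywhere.

Let $V$ be the span of $b_0,\dots,b_d$ and $P_V$ the orthogonal projection onto it. On $V$, the coefficient norm, the norm $|\cdot|_N$ and the uniform norm are equivalent, uniformly for large $\lambda$. Hence $|P_V\delta_t|_N\le C\omega_o^{d+1}(t)$. Also, each slice $\Sigma=M_\lambda\cap(x+V)$ has bounded diameter, so its area and volume satisfy $|\partial\Sigma|\ge c_0|\Sigma|$.

\emph{Good slices.} For a Borel set $\Gamma\subset\partial M_\lambda$, the coarea formula gives
\[
\E\frac{|\Gamma\cap\partial\Sigma|}{|\Sigma|}=\frac1{\vol M_\lambda}\int_\Gamma|P_V\nu|_N\dd S .
\]
By (\ref{normal}), this is at most $C$ for $\Gamma=\partial M_\lambda$.

Let $A\subset\{J\ne0\}$ be a finite union of closed cubes, and identify it with $\exp_o(\iota_oA/\lambda)\subset\Omega$. Let $\Gamma$ consist of the boundary points with no contact point in $A$. By (\ref{normal}), the expectation above is then at most $CN\int_{\Omega\setminus A}\omega_o^{d+1}\dd\sigma$. We choose $A$ so that this is at most $c_0\epsilon/4$ for large $\lambda$.

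By Markov's inequality, with probability at least $1-\epsilon$ the slice is \emph{good}, in the sense that
\[
|\partial\Sigma|\le C\epsilon^{-1}|\Sigma|,\qquad|\partial\Sigma\setminus\Gamma|\ge c_0|\Sigma|/2 .
\]
A convex body has inradius at least its volume divided by its area. So good slices have inradius at least $c\epsilon$, and the Poincar\'e and trace inequalities hold on them with a constant $C_\epsilon$. Let $\bar w\in H_\lambda$ be the mean of $w$ over $\Sigma$, and let $\mathcal D$ be the mean of $\|Dw\,P_V\|_{HS}^2$ over $\Sigma$. On almost every good slice,
\begin{equation}\label{trace}
\frac1{|\Sigma|}\int_\Sigma|w-\bar w|_N^2+\frac1{|\Sigma|}\int_{\partial\Sigma}|w-\bar w|_N^2\le C_\epsilon\mathcal D .
\end{equation}
By smooth approximation, the trace on almost every slice agrees with the trace on $\partial M_\lambda$.

\emph{The mean $\bar w$ is small on a large set.} By (\ref{trace}), a part $\Gamma'$ of $\partial\Sigma\setminus\Gamma$, of area at least $c_\epsilon$, satisfies $|w-\bar w|_N\le\theta$, where $\theta^2=C_\epsilon'\mathcal D$. Remove from $\Gamma'$ the null set where tangency fails. Since $|\delta_t|_N=1$, every point of $\Gamma'$ then has a contact point in
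\[
A'=\{u\in A:|\bar w^o(u)|\le\theta\}.
\]
Fix $x\in\Sigma$. If $x+\sum z_ib_i\in\Sigma$ has a contact point at $u\in A$, its value there is $\pm1$ and its gradient is zero. These $d+1$ linear equations determine $z=z_\pm(u)$. The maps $z_\pm$ are $C_\epsilon$-Lipschitz on each cube of $A$, because $J\ne0$ on $A$ and $x^o$ is bounded in $C^2$. As $\Gamma'\subset z_+(A')\cup z_-(A')$, the Lebesgue measure of $A'$ is at least some $c_\epsilon'>0$.

Now for large $\lambda$, any $g\in H_\lambda$ with $|g^o|\le\theta$ on a subset of $A$ of measure $c_\epsilon'$ satisfies
\begin{equation}\label{remez}
g(o)^2\le C_\epsilon\theta^2+\epsilon N\int g^2\omega_o^{d+1}\dd\sigma .
\end{equation}
Otherwise there would be a sequence with $\lambda\to\infty$, $g(o)=1$, $\theta\to0$ and $N\int g^2\omega_o^{d+1}\dd\sigma\le1/\epsilon$. Lemma 1(i) and the Cauchy--Schwarz inequality give $|g|\le C_\epsilon\omega_o^{-(d+1)/2}$. By Lemma 1(ii), a subsequence of the blow-ups converges to an analytic function. This function equals $1$ at the origin and vanishes on a set of positive measure, which is impossible.

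\emph{Averaging.} Write $w(o)$ for the value at $o$ of the function $w(x)$. On good slices apply (\ref{remez}) to $\bar w$, followed by Jensen's inequality. On the remaining slices, which have probability at most $\epsilon$, use the Cauchy--Schwarz inequality. This gives
\[
(\E w(o))^2\le C_\epsilon\E\|Dw\,P_V\|_{HS}^2+2\epsilon\,\E\,N\!\int w^2\omega_o^{d+1}\dd\sigma+2\epsilon\,\E w(o)^2 .
\]
The same inequality holds with $o$ and $V$ moved by any isometry, and we average over the isometry group. For $g\in H_\lambda$ we have $|P_Vg|_N^2\le CN\int g^2\omega_o^{d+1}\dd\sigma$. The average of the right side is at most $C\|g\|_2^2=C|g|_N^2/N$. So the average of the projections $P_V$ is at most $C/N$ times the identity. We obtain the lemma with $C\epsilon$ in place of $\epsilon$, where $C$ does not depend on $\epsilon$. $\square$

\textbf{Theorem 5}. Let $\Omega$ be homogeneous and $K=[-1,1]$. There is $C=C(\Omega)$ such that, for all $\lambda$ and all Lipschitz functions $F$ on $M_\lambda$,
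\[
\Var F\le C\,\E|\nabla F|_N^2 .
\]
In particular, $\Var F\le C/N$ for every functional that is $1$-Lipschitz in $L^2(\sigma)$.

\textbf{Proof}. By (a), it suffices to bound $\Lambda$. We may assume that $\lambda$ is large, since bounded $\lambda$ gives only finitely many bodies. Let $h$ be a top eigenvector of the covariance with $\|h\|_2=1$, so that $\E\langle h,x\rangle^2=\Lambda N$. Solve the Neumann problem $-\Delta\Psi=\langle h,x\rangle/\Lambda$ on $M_\lambda$, and put $w=\nabla\Psi$. By (b), $w$ is a tangent field with $\E\|Dw\|_{HS}^2\le N/\Lambda$.

Integration by parts gives $\E\langle w,h\rangle=N$, so $\|\E w\|_2\ge1$. Together with (a), it also gives
\[
\E|w|_N^2=\Lambda^{-1}\E\big[\Psi\langle h,x\rangle\big]\le\big(C_0\Lambda\,\E|w|_N^2\big)^{1/2}(N/\Lambda)^{1/2}.
\]
Hence $\E\|w\|_2^2\le C_0$. Lemma 7 with $\epsilon=1/(2C_0)$ yields $1\le C_\epsilon/\Lambda+1/2$, so $\Lambda\le2C_\epsilon$. $\square$

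\subsection{The variance of the area}

The order $1/N$ is attained by the functional with which \cite{Liu} begins.

\textbf{Theorem 6}. Let $\Omega$ be homogeneous and $K=[-1,1]$. For all $\lambda$,
\[
\frac cN\le\Var\int_\Omega x\dd\sigma\le\frac CN .
\]

\textbf{Proof}. The upper bound is Theorem 5. For the lower bound, we may take $\lambda$ large, and we partition $M_\lambda$ into boxes.

Let $t_1,\dots,t_n$ be a maximal $R/\lambda$-separated set, and put $\phi_j=\lambda^{-d}\Pi(\cdot,t_j)$, with $\Pi$ as in Lemma 7. For a large fixed $R$, the matrix $(\phi_j(t_i))$ is diagonally dominant, so the $\phi_j$ are linearly independent. We have $n\ge cN$ and $\int\phi_j\dd\sigma=\lambda^{-d}/|\Omega|\ge c/N$. Write $x=x^\perp+\sum z_j\phi_j$, with $x^\perp$ orthogonal to all $\phi_j$, and condition on $x^\perp$.

Fix a small $\theta>0$, and let $\mathcal Q_0$ be the half-open cell of the grid $\theta\Z^n$ that contains $z$. Given a box $\mathcal Q_l$, let $Z_l$ be the set of $t$ at which some function with coefficients in $\mathcal Q_l$ exceeds $1$ in modulus. If $Z_l$ is empty, stop. Otherwise, for each $j$ with $\lambda\dist(t_j,Z_l)\le2^{l/(2d)}$, shorten the $j$th side to the interval of the grid $2^{-l-1}\theta\Z$ that contains $z_j$. This gives $\mathcal Q_{l+1}$.

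The sets $Z_l$ decrease, and $|\phi_j|\le C\omega_{t_j}^{3d}$. So for $t\in Z_l$, the value at $t$ varies by at most $C2^{-l}\theta$ over $\mathcal Q_l$. Therefore
\[
|x(t)|\ge1-C2^{-l}\theta\qquad(t\in Z_l).
\]
Since $\|x\|_\infty<1$ almost surely, the procedure stops. The final box lies in $M_\lambda$, and all its points produce the same sequence of boxes. So, given the final box, the $z_j$ are independent and uniform on its sides.

Apply the inequality in (\ref{normal}) with $h=\pm C\eta\lambda^{-d}\Pi(\cdot,t)$. It shows that $|x|$ exceeds $1-\eta$ somewhere in the ball of radius $c/\lambda$ about $t$ with probability at most $C\eta$. The probability that the $j$th side is ever shortened is therefore at most
\[
\sum_{l\ge0}C\,2^{l/2}\,2^{-l}\theta\le\frac12
\]
for small $\theta$. The expected conditional variance of $\int x\dd\sigma$ is then at least $\frac n2\cdot\frac{\theta^2}{12}\cdot(c/N)^2\ge c'/N$. $\square$

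\section{Conclusion}

Under spectral discretization, the uniform ball and the other sets of Definition 1 have well-defined average values for all local functionals. These values are given by fields $\xi_K$ that depend on the domain only through its dimension. The identity $DY=0$ holds without independent coordinates and without uniform convexity. It follows from convexity together with the small overlap of $M_\lambda$ with its translates.

We have not obtained closed formulas for $v(K)$ or $\rho_d$. The rate $1/N$ is proved only for the constraint $|x|\le1$ on homogeneous manifolds, and a central limit theorem at that scale remains open.

\end{document}
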